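# A Short Proof of Optimal Anytime Regret for Continuous Prediction with Independent Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey, Liaw, and Portella showed that if the gains of $n$ experts are independent Brownian motions, a player can keep the regret below $\sqrt{2t\ln n}+O(\sqrt t)$ at all times, almost surely. The difficult step is an inequality in $n$ variables for the drift of a potential function. We deduce it in a few lines from Chebyshev's covariance inequality, and so obtain a short proof of their theorem for the same algorithm, with no loss in the constants. We also reprove their quantile regret bounds in continuous and discrete time. The discrete bound reduces to $\cosh\eta\le e^{\eta^2/2}$.

## 1. Introduction

In the *experts' problem*, a player repeatedly spreads a unit of weight over $n$ experts and collects the weighted average of their gains, which lie in $[-1,1]$. The *regret* is the amount by which the player trails the best expert. The *$\varepsilon$-quantile regret* makes the same comparison with the expert ranked $\lceil\varepsilon n\rceil$. If the horizon $t$ is announced in advance, the optimal regret for large $n$ and $t$ is about $\sqrt{2t\ln n}$ (Cesa-Bianchi and Lugosi, 2006). An *anytime* algorithm must meet its guarantee for every $t$ at once.

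Harvey, Liaw, and Portella (2024), henceforth HLP, proved that in continuous time, against independent experts, an anytime algorithm attains the fixed-time rate. With a rescaling of the same potential function, they also proved quantile regret bounds that need no independence. Our aim is to give simpler proofs of these results.

### 1.1 Our Contributions

All references to statements and proofs of HLP are to the arXiv version.

- **Anytime regret with independent experts.** Our main result is a new proof of HLP's Theorem 5.2 (Theorem 4.2 below). Their proof of the drift inequality sorts the experts, clears denominators, and differentiates in the smallest coordinate. It then determines the sign of the derivative through a case distinction and a handbook estimate for $\operatorname{erfi}$, and finishes by induction on $n$. We replace all of this by one identity, (9), which shows that the troublesome term is the covariance of two non-decreasing functions.

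- **Quantile regret.** We also prove HLP's Theorems 4.5 and 4.6 (Theorems 3.3 and 3.4 below). In continuous time our argument is essentially theirs. In discrete time they use a discrete Itô formula, a hypergeometric inequality from an earlier paper, and a division into four cases. We use one Gaussian integral and concavity.

The paper assumes only elementary analysis and standard stochastic calculus. No lemma from the online learning literature is used.

### 1.2 Related Work

**The model and the potential.** The continuous model is HLP's variant of one due to Freund (2009). The potential comes from the two-expert algorithm of Harvey, Liaw, Perkins, and Randhawa (2023). Zhang, Cutkosky, and Paschalidis (2022) use a similar potential, and their results also give quantile bounds. The algorithms in Sections 3 and 4 are HLP's, and so is the plan of applying Itô's formula, bounding the drift, and inverting the potential. We know of no earlier proof of the drift inequality other than theirs. Chebyshev's inequality is classical (Hardy, Littlewood, and Pólya, 1952, §2.17).

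**Mixtures of exponentials.** Averaging $e^{\eta x-\eta^2t/2}$ over $\eta$ is the method of Robbins and Siegmund (1970). Chernov and Vovk (2010) and Koolen and van Erven (2015) use such averages for quantile regret. The work closest to Section 3.1 is that of Gong, Li, Wang, and Zhang (2025), who write the second derivative of the untruncated potential as the Laplace transform of a Gaussian in order to prove a trace inequality. Freund, Harvey, Portella, Qi, and Wang (2026) use the same Gaussian integral to interpret NormalHedge. Our formula (7) is an integrated form of it.

### 1.3 Basic Notation

Let $[x]_+=\max\{x,0\}$. We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $\Delta_n$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. For $\varepsilon\in(0,1]$, $\operatorname{quantile}(\varepsilon,x)$ is the $\lceil\varepsilon n\rceil$-th largest coordinate of $x\in\mathbb R^n$. We assume $n\ge2$, since the regret against a single expert is zero.

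## 2. The Prediction Problem in Continuous Time

Let $B$ be a standard Brownian motion in $\mathbb R^n$. The **gain** of expert $i$ is
$$G_i(t)=\int_0^t\langle w^{(i)}(s),dB(s)\rangle,$$
where $w^{(i)}$ is a continuous adapted process of unit vectors. Put $\Sigma_{ij}(t)=\langle w^{(i)}(t),w^{(j)}(t)\rangle$. The experts are **independent** if $\Sigma(t)=I$ for all $t$.

A **strategy** is a progressively measurable process $p(t)\in\Delta_n$. This includes every adapted left-continuous process in $\Delta_n$. The player's gain and the **regret vector** are
$$A(t)=\int_0^t\langle p(s),dG(s)\rangle,\qquad R_i(t)=G_i(t)-A(t).$$
Since $dR_i=\langle e_i-p,dG\rangle$, each $R_i$ is a continuous martingale, and
$$\langle p,dR\rangle=0,\qquad d[R_i,R_i]_t=v_i(t)\,dt,\quad\text{where } v_i=(e_i-p)^{\mathsf T}\Sigma\,(e_i-p).\tag{1}$$
Moreover, $v_i=\|w^{(i)}-\sum_jp_jw^{(j)}\|^2\in[0,4]$.

## 3. Quantile Regret Bounds from the Hypergeometric Potential

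For $x\in\mathbb R$ and $t>0$, define
$$q(x)=e^{[x]_+^2/2},\qquad Q(x)=\int_0^{[x]_+}q(s)\,ds,\qquad F(x)=\int_0^{[x]_+}Q(s)\,ds,$$
$$\phi(t,x)=\sqrt t\,\bigl(1-F(x/\sqrt t)\bigr).$$
The function $F$ is convex, vanishes on $(-\infty,0]$, and increases strictly to infinity on $[0,\infty)$. For $\alpha\ge0$, let $\lambda(\alpha)>0$ be the solution of $F(\lambda(\alpha))=1+\alpha$.

Integration by parts gives $1-F(x)=q(x)-xQ(x)$. The right side equals $M_0([x]_+^2/2)$, where $M_0(y)=e^y-\sqrt{\pi y}\,\operatorname{erfi}(\sqrt y)$. Thus $\phi$ and $\lambda$ are exactly the functions of HLP. With $z=x/\sqrt t$, differentiation gives
$$\partial_t\phi=\frac{q(z)}{2\sqrt t},\qquad \partial_x\phi=-Q(z),\qquad \partial_{xx}\phi=-\mathbf 1_{\{x>0\}}\frac{q(z)}{\sqrt t},\tag{2}$$
where the last derivative is taken from the left at $x=0$.

Each of the three regret theorems will follow from a bound on a sum of values of $F$, by way of the next lemma.

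**Lemma 3.1.** *If $x\in\mathbb R^n$, $m\ge n$, and $\sum_iF(x_i)\le m$, then for all $\varepsilon\in(0,1]$,*
$$\operatorname{quantile}(\varepsilon,x)\le\lambda\Bigl(\frac m{\varepsilon n}-1\Bigr).$$
*Furthermore, for $y\ge1$,*
$$\lambda(y-1)\le\min\bigl\{\sqrt2+\sqrt{2\ln y},\ 1+\sqrt{2\ln(2y)}\bigr\}.\tag{3}$$

*Proof.* At least $\varepsilon n$ coordinates are as large as the quantile, so $\varepsilon n\,F(\operatorname{quantile}(\varepsilon,x))\le m$. This is the first claim. For $a,d\ge0$, Taylor's theorem gives $F(a+d)\ge\frac12d^2e^{a^2/2}$. The right side equals $y$ for $(a,d)=(\sqrt{2\ln y},\sqrt2)$ and for $(a,d)=(\sqrt{2\ln(2y)},1)$. ∎

Fix $c>0$ and write $X(t)=R(t)/(c\sqrt t)$. A strategy is a **potential strategy of scale $c$** if, for all $t>0$ and all $i$,
$$Q(X_i(t))=\Theta(t)\,p_i(t),\qquad\text{where }\Theta(t)=\sum_jQ(X_j(t)).\tag{4}$$
In other words, $p(t)$ is the normalized gradient of $x\mapsto\sum_i\phi(t,x_i/c)$ at $R(t)$, and is unrestricted when that gradient vanishes.

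HLP's two continuous algorithms based on $\phi$ satisfy (4), with $c=2$ and $c=1$ respectively. As in their paper, (4) is a feedback rule, and the theorems concern any process that obeys it.

**Lemma 3.2.** *Let $p$ be a potential strategy of scale $c$, and let $\kappa\ge0$ be a constant such that*
$$\sum_iq(X_i(t))\Bigl(1-\frac{v_i(t)}{c^2}\Bigr)\ge-\kappa\qquad\text{for all }t>0.\tag{5}$$
*Then almost surely $\sum_iF(X_i(T))\le n+\kappa$ for all $T>0$.*

*Proof.* Apply Itô's formula to
$$Y(t)=\sum_i\phi\bigl(t,R_i(t)/c\bigr)=\sqrt t\,\Bigl(n-\sum_iF(X_i(t))\Bigr).$$
(The jump of $\partial_{xx}\phi$ at $x=0$ is harmless; see Appendix A.) By (1), (2), and (4), the stochastic term is $-(\Theta/c)\langle p,dR\rangle=0$. Hence, for each $s>0$, almost surely for all $T\ge s$,
$$Y(T)-Y(s)\ \ge\ \int_s^T\frac1{2\sqrt t}\sum_iq(X_i(t))\Bigl(1-\frac{v_i(t)}{c^2}\Bigr)dt\ \ge\ -\kappa\sqrt T.$$
Since $v_i\le4$, we have $\mathbb E\,X_i(s)^2\le4/c^2$ for every $s$. So $\sum_iF(X_i(s))$ is bounded in probability, and $Y(s)\to0$ in probability as $s\downarrow0$. Along some deterministic sequence $s_k\downarrow0$ the convergence is almost sure. Thus almost surely $Y(T)\ge-\kappa\sqrt T$ for all $T>0$. ∎

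**Theorem 3.3** (HLP, Theorem 4.5). *For arbitrary $\Sigma$, a potential strategy of scale $2$ satisfies, almost surely for all $t\ge0$ and $\varepsilon\in(0,1]$,*
$$\operatorname{quantile}(\varepsilon,R(t))\le2\lambda\Bigl(\frac{1-\varepsilon}\varepsilon\Bigr)\sqrt t\le2\bigl(\sqrt2+\sqrt{2\ln(1/\varepsilon)}\bigr)\sqrt t.$$

*Proof.* Because $v_i\le4$, condition (5) holds with $\kappa=0$. Apply Lemma 3.2, and then Lemma 3.1 with $m=n$. ∎

### 3.1 Discretization

In round $t=1,2,\dots$, the player chooses $p_t\in\Delta_n$ and then sees arbitrary gains $g_t\in[-1,1]^n$. Set $R_0=0$ and $R_{t,i}=R_{t-1,i}+g_{t,i}-\langle p_t,g_t\rangle$. HLP's discrete algorithm takes $p_{t,i}$ proportional to
$$D_{t,i}=\tfrac12\Bigl(\phi\bigl(t,\tfrac12R_{t-1,i}-1\bigr)-\phi\bigl(t,\tfrac12R_{t-1,i}+1\bigr)\Bigr)\ge0,$$
and takes $p_t$ uniform if all the $D_{t,i}$ vanish.

**Theorem 3.4** (HLP, Theorem 4.6). *For all $t\ge1$ and $\varepsilon\in(0,1]$, this algorithm satisfies*
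$$\operatorname{quantile}(\varepsilon,R_t)\le2\lambda\Bigl(\frac{1-\varepsilon}\varepsilon\Bigr)\sqrt t\le\bigl(2+\sqrt{8\ln(1/\varepsilon)+8\ln2}\bigr)\sqrt t.$$

The following lemma takes the place of Itô's formula.

**Lemma 3.5.** *For $t>1$ and $x\in\mathbb R$, we have $\phi(t,x+1)+\phi(t,x-1)\ge2\phi(t-1,x)$.*

*Proof of Theorem 3.4.* For $t\ge2$, put $x=R_{t-1}/2$ and $y=(R_t-R_{t-1})/2\in[-1,1]^n$. By the concavity of $\phi(t,\cdot)$ and Lemma 3.5,
$$\phi(t,x_i+y_i)\ge\frac{1+y_i}2\,\phi(t,x_i+1)+\frac{1-y_i}2\,\phi(t,x_i-1)\ge\phi(t-1,x_i)-D_{t,i}\,y_i.$$
The vector $D_t$ is a multiple of $p_t$, and $\langle p_t,y\rangle=0$. Summing over $i$ therefore shows that $\sum_i\phi(t,R_{t,i}/2)$ is non-decreasing in $t$. It is positive at $t=1$, since $F(R_{1,i}/2)\le F(1)\le\sqrt e/2<1$. Hence $\sum_iF\bigl(R_{t,i}/(2\sqrt t)\bigr)\le n$ for all $t\ge1$, and Lemma 3.1 applies. ∎

*Proof of Lemma 3.5.* Let $d\mu=\sqrt{2/\pi}\,d\eta$ on $(0,\infty)$. Completing the square gives
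$$\frac{e^{x^2/(2t)}}{\sqrt t}=\int e^{-\eta^2t/2}\cosh(\eta x)\,d\mu.\tag{6}$$
Integrate (6) once in $t$ at $x=0$, and separately twice in $x$, always starting from $0$. By Tonelli's theorem,
$$\sqrt t=\int\frac{1-e^{-\eta^2t/2}}{\eta^2}\,d\mu,\qquad \sqrt t\,F\Bigl(\frac x{\sqrt t}\Bigr)=\int e^{-\eta^2t/2}\,\frac{\cosh(\eta[x]_+)-1}{\eta^2}\,d\mu.$$
Subtracting, we obtain
$$\phi(t,x)=\int\frac{1-e^{-\eta^2t/2}\cosh(\eta[x]_+)}{\eta^2}\,d\mu.\tag{7}$$
Since $[x\pm1]_+\le\bigl|[x]_+\pm1\bigr|$, the addition formula for $\cosh$ gives
$$\cosh(\eta[x+1]_+)+\cosh(\eta[x-1]_+)\le2\cosh(\eta)\cosh(\eta[x]_+)\le2e^{\eta^2/2}\cosh(\eta[x]_+).$$
So the integrand in (7) satisfies the required inequality for every $\eta$. ∎

## 4. Optimal Anytime Regret with Independent Experts

For independent experts, every strategy has $\mathbb E\,A(t)=0$. Its expected regret is therefore the expected maximum of $n$ independent $N(0,t)$ variables, which is $(1-o(1))\sqrt{2t\ln n}$ as $n\to\infty$. We now prove that this rate is attained almost surely, at all times.

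### 4.1 The Algorithm and Its Regret

We use a potential strategy of scale $1$. When $\Sigma=I$, we have $v_i=\|e_i-p\|^2$, which can exceed $1$. Individual terms in (5) can thus be negative, and we have to bound their sum.

**Lemma 4.1.** *Let $x\in\mathbb R^n$, $p\in\Delta_n$, and $\Theta\ge0$ satisfy $Q(x_i)=\Theta p_i$ for all $i$. Then*
$$\sum_iq(x_i)\bigl(1-\|e_i-p\|^2\bigr)\ge2-n.$$

**Theorem 4.2** (HLP, Theorem 5.2). *Suppose $\Sigma(t)=I$ for all $t$, and let $p$ be a potential strategy of scale $1$. Then almost surely, for all $t\ge0$,*
$$\max_iR_i(t)\ \le\ \lambda(2n-3)\sqrt t\ \le\ \lambda(3n-1)\sqrt t\ \le\ \sqrt{2t\ln n}+3\sqrt t.$$

HLP state the bound $\lambda(3n-1)\sqrt t\le\sqrt{2t\ln n}+6\sqrt t$, which this contains.

*Proof.* By Lemma 4.1, condition (5) holds with $c=1$ and $\kappa=n-2$. By Lemma 3.2, almost surely
$$\sum_iF\bigl(R_i(t)/\sqrt t\bigr)\le2n-2\qquad\text{for all }t>0.\tag{8}$$
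Lemma 3.1 with $\varepsilon=1/n$ gives the first inequality, and the second holds because $\lambda$ is increasing. The third follows from (3) with $y=3n$, since $\sqrt2+\sqrt{2\ln3}<3$. At $t=0$ all the terms vanish. ∎

### 4.2 Proof of Lemma 4.1

Let $h(z)=(q(z)-1)/Q(z)$ for $z>0$, and $h(z)=0$ for $z\le0$. For $z>0$ we have $q(z)-1=\int_0^zs\,q(s)\,ds\le zQ(z)$. Therefore $0\le h(z)\le z$, and
$$h'(z)=\frac{q(z)}{Q(z)}\bigl(z-h(z)\bigr)\ge0.$$
So $h$, like $Q$, is non-decreasing on $\mathbb R$.

Write $h_i=h(x_i)$, $Q_i=Q(x_i)$, and $u_i=q(x_i)-1=\Theta p_ih_i\ge0$. Then
$$\sum_iu_i\bigl(p_i-\|p\|^2\bigr)=\sum_ip_ih_i\Bigl(Q_i-\sum_jp_jQ_j\Bigr)=\sum_{i<j}p_ip_j(h_i-h_j)(Q_i-Q_j)\ \ge\ 0.\tag{9}$$
This is Chebyshev's inequality for the covariance of $h$ and $Q$ under $p$. Since $1-\|e_i-p\|^2=2p_i-\|p\|^2$, the sum in the lemma equals
$$\sum_i(1+u_i)\bigl(2p_i-\|p\|^2\bigr)=\bigl(2-n\|p\|^2\bigr)+\sum_iu_ip_i+\sum_iu_i\bigl(p_i-\|p\|^2\bigr).$$
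The first term is at least $2-n$, and the other two are non-negative. ∎

**Remark 4.3.** The discarded term $\sum_iu_ip_i$ leaves room for some correlation. Suppose that each $\Sigma(t)$ has non-negative entries and largest eigenvalue at most $2$. Then
$$1-v_i=2(\Sigma p)_i-p^{\mathsf T}\Sigma p\ge2p_i-\min\{1,2\|p\|^2\}.$$
By (9),
$$\sum_i(1+u_i)(1-v_i)\ge\sum_i(2p_i-1)+2\sum_iu_i\bigl(p_i-\|p\|^2\bigr)\ge2-n.$$
Thus Theorem 4.2 holds for these experts too, with the same algorithm.

## Appendix A. Itô's Formula for the Truncated Potential

For $\delta>0$, let $\phi_\delta(t,x)=\delta^{-1}\int_{x-\delta}^x\phi(t,y)\,dy$. On $t>0$ this function is $C^1$ in $t$ and $C^2$ in $x$. For a continuous martingale $Z$ and $0<s\le T$, Itô's formula (Revuz and Yor, 1999, Theorem IV.3.3) states that
$$\phi_\delta(T,Z_T)-\phi_\delta(s,Z_s)=\int_s^T\partial_x\phi_\delta\,dZ+\int_s^T\partial_t\phi_\delta\,dt+\frac12\int_s^T\partial_{xx}\phi_\delta\,d[Z,Z],$$
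with the derivatives evaluated at $(t,Z_t)$.

As $\delta\downarrow0$, $\phi_\delta$ converges to $\phi$, and its three derivatives converge to those in (2) at every point, including $x=0$. They are uniformly bounded on compact subsets of $(0,\infty)\times\mathbb R$. Stop $Z$ when it leaves a bounded interval. Dominated convergence, for ordinary and for stochastic integrals (Revuz and Yor, 1999, Theorem IV.2.12), then gives the same formula for $\phi$. Letting the interval grow removes the stopping. Both sides are continuous in $T$, so the formula holds almost surely for all $T\ge s$ at once.

## Appendix B. A Strategy without Feedback

This appendix is not used above. Rule (4) is implicit, because $R$ depends on $p$. Here we show that Lemma 4.1 also gives (8) for a strategy that is a continuous function of $(t,G(t))$ for $t>0$. Attaining the bound of Theorem 4.2 therefore does not require solving a stochastic differential equation. The construction uses implicit normalization, in the spirit of Audibert and Bubeck (2009).

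Assume $\Sigma=I$. For $t>0$ and $g\in\mathbb R^n$, let $V=V(t,g)<\max_ig_i$ be the unique solution of
$$\sum_iF(x_i)=2n-2,\qquad x_i=\frac{g_i-V}{\sqrt t}.$$
Here $\Theta=\sum_iQ(x_i)$ is positive, so $V$ is $C^1$ by the implicit function theorem. Differentiating in $g$ gives
$$\sum_iQ(x_i)\,(e_i-\nabla_gV)=0.\tag{10}$$
Thus $p=\nabla_gV$ has coordinates $Q(x_i)/\Theta$. It lies in $\Delta_n$ and is locally Lipschitz. The strategy is $p(t)=\nabla_gV(t,G(t))$, with $p(0)$ arbitrary.

The function $V$ is smooth wherever every $x_i$ is nonzero. This is almost everywhere, since for fixed $t$ and $(g_j)_{j\ne i}$ at most one value of $g_i$ makes $x_i=0$. At the smooth points, take the divergence of (10), and differentiate $\sum_i\phi(t,g_i-V)=(2-n)\sqrt t$ in $t$. This gives
$$\Theta\sum_j\partial_{jj}V=\frac1{\sqrt t}\sum_iQ'(x_i)\|e_i-p\|^2,\qquad \Theta\,\partial_tV=\frac{2-n-\sum_iq(x_i)}{2\sqrt t}.$$
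Since $Q'\le q$, Lemma 4.1 shows that $\partial_tV+\frac12\sum_j\partial_{jj}V\le0$ almost everywhere.

Because $\nabla_gV$ is locally Lipschitz, this inequality passes to mollifications of $V$. These converge to $V$ locally uniformly, together with their gradients. Applying Itô's formula to them and taking the limit as in Appendix A yields
$$V(T,G(T))\le V(s,G(s))+A(T)-A(s)\le\max_iG_i(s)+A(T)-A(s).$$
Letting $s\downarrow0$ gives $A(T)\ge V(T,G(T))$ for all $T>0$, almost surely. Since $F$ is non-decreasing, (8) follows.
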